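# On the Number of Oracle Answers Needed for Fast Learning with Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning using privileged information, the ideal teacher is an oracle that reveals the loss of the best decision function on each of the $n$ training examples. These answers improve the learning rate from $1/\sqrt n$ to $1/n$. We ask how many of them are needed if the learner chooses which examples to ask about. For convex Lipschitz losses with $d$ parameters, and at a fixed confidence level, the number is exactly $d$. With $d$ questions the rate is $1/n$ uniformly over all distributions, and with $d-1$ questions the worst-case rate remains $1/\sqrt n$.

With $O(d\log n)$ questions the expected excess risk is $O(\sqrt{d\log n}/n)$, within a factor $O(\sqrt{\log n})$ of the best possible with all $n$ answers. Both choice and convexity are essential. If $m$ examples are annotated at random, the optimal rate is $\sqrt{d/(mn)}$ up to the same factor. For the $0/1$ loss, the rate $1/n$ can require $\Omega(n)$ questions.

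## 1 Introduction

In *Learning Using Privileged Information* [18], a teacher attaches to each training example some information that will not be available at test time. Pechyony and Vapnik [15] describe an ideal form of such a teacher. If $h^*$ is the best function in the hypothesis space, an oracle reveals its losses $\xi_i=\ell(h^*(x_i),y_i)$. Their algorithm *OracleERM* returns a solution of

$$\forall\,1\le i\le n,\qquad \ell(h(x_i),y_i)\le \xi_i. \tag{1}$$

Its learning rate is $1/n$, against $1/\sqrt n$ without the oracle. Their analysis of Privileged ERM rests on the assumption that some correcting function reproduces these same $n$ numbers.

Privileged information, such as an expert's report, often costs much more than the example it accompanies. This suggests the question "*How many of the $n$ answers does the learner need in order to keep the fast rate?*" We let the learner see the whole labeled training set and then ask for $\xi_i$ at indices of her choice.

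We answer the question for losses that are convex and Lipschitz in a $d$-dimensional parameter. This class includes the hinge loss of SVM, for which the oracle was introduced. The table lists the worst-case excess risk for $n\ge d$.

| Answers received | Excess risk | Theorem |
|---|---|---|
| $q<d$, chosen | $\Omega\big((1-q/d)^2/\sqrt n\big)$ | 5.1 |
| $d$, chosen | $O_d(1/n)$ | 4.7 |
| $O(d\log 2d)$, chosen | $O(d^2/n)$ | 4.8 |
| $O(d\log n)$, chosen | $O(\sqrt{d\log n}/n)$ | 4.10 |
| all $n$ | $\Omega(\sqrt d/n)$ | 5.1 |
| $m\ge d$, random | $\sqrt{d/(mn)}$, up to $O(\sqrt{\log n})$ | 4.10, 5.1 |

The first three rows hold at a fixed confidence level and the last three in expectation. The exponent of $n$ thus jumps from $1/2$ to $1$ at the $d$-th question.

Counting parameters does not explain this. An answer confines the optimum to a level set of a convex function. Such a set may be curved or full-dimensional, and $d$ of them can have a large intersection.

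The explanation is that a convex problem is slow only where the risk is nearly flat. Curvatures of convex functions cannot cancel, so on such a region most individual losses are nearly affine, and an answer is nearly a linear equation. One such linearization yields only the rate $n^{-3/4}$, and a finer one on a smaller region may have different gradients. Our main lemma shows that a direction, once resolved, nevertheless never has to be asked about again.

Section 2 fixes the model and Section 3 states the known results that we use. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 lists open problems.

**Previous work**

The oracle is due to Vapnik and Vashist [18]. Their bounds, those of [15], and the later analysis of Privileged ERM by Sharoni and Sabato [17] assume that every example is annotated. The same oracle underlies the idealized stochastic Polyak step size [11], which consults it at every step and has rate $1/\sqrt n$ for Lipschitz losses.

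When all answers are known, the losses $[\ell-\xi]_+$ vanish at the optimum. Fast rates for convex problems then follow from low-regret cutting-plane methods [4, 10] or from small-loss regret bounds [14, 16]. We claim no novelty for that case. Applied to $q$ annotated examples, these methods give bounds that decrease with $q$ rather than with $n$. We know of no earlier bound of order $1/n$ for general convex losses that uses $o(n)$ answers.

The closest work on the number of questions concerns active linear regression. There $d$ labels give a $(d+1)$-approximation of the least-squares error [9], and $O(d)$ labels give a constant-factor approximation [6]. Our answers are values of arbitrary convex functions, and our guarantee is an additive one on the risk.

Several of our tools are borrowed. The separation of a convex loss into a linear part and a nonnegative remainder in Lemma 4.2 follows Carmon, Livni and Yehudayoff [5]. The learner of Theorem 4.10 combines continuous exponential weights [12, 14], importance weighting [2] and a form of online leverage sampling [7]. Theorem 5.2 adapts a standard obstruction in active learning [8].

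## 2 Definitions

A decision function is identified with a parameter $w\in\mathcal H$, where $\mathcal H$ is a nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^d$. For each example $z=(x,y)$, the loss $\ell(\cdot,z)$ is convex and 1-Lipschitz on $\mathbb R^d$. Other radii and Lipschitz constants are covered by rescaling. We assume that all suprema and selections below are measurable.

The examples $z_1,\dots,z_n$ are drawn independently from an unknown distribution, for which $R(w)=\mathrm E\,\ell(w,z)$ is finite. Let $w^*$ be a minimizer of $R$ over $\mathcal H$, and let $\mathcal E(w)=R(w)-R(w^*)$ be the excess risk. We write

$$\ell_i(w)=\ell(w,z_i),\qquad \boldsymbol\ell(w)=(\ell_1(w),\dots,\ell_n(w)),\qquad L(w)=\sum_{i=1}^n\ell_i(w),\qquad \xi=\boldsymbol\ell(w^*).$$

Norms without a subscript are Euclidean.

**Definition 2.1** *A question is an index $i\le n$, and its answer is $\xi_i$. A learner knows $\mathcal H$ and $\ell$, sees $z_1,\dots,z_n$, asks questions, possibly adaptively and at random, and returns $\widehat w\in\mathcal H$.*

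**Definition 2.2** *Under random annotation with budget $0<m\le n$, the learner asks no questions. Each $\xi_i$ is revealed with probability $m/n$, independently of everything else.*

For a nonempty compact $K\subseteq\mathcal H$ and a linear subspace $U\subseteq\mathbb R^d$, let

$$\rho_U(K)=\max\{\|\boldsymbol\ell(w)-\boldsymbol\ell(w')\| : w,w'\in K,\ w-w'\in U\},\qquad \rho(K)=\rho_{\mathbb R^d}(K).$$

Thus $\rho_U(K)$ measures how much the vector of losses can change inside $K$ along directions in $U$. The learner can compute it without the oracle.

## 3 Review of existing results on convexity and sampling

The first result is the optimality condition for an expectation of convex functions. We use it for both the true and the empirical distribution.

**Theorem 3.1 ([1])** *If $c$ minimizes $\mathrm E\,\ell(\cdot,z)$ over a closed convex set $K$, then there are subgradients $g(z)\in\partial\ell(c,z)$ such that $\mathrm E\,g(z)\cdot(w-c)\ge0$ for all $w\in K$.*

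The second concerns volume sampling.

**Theorem 3.2 ([9])** *Let $G$ be an $n\times d$ matrix of rank $k$ and let $y\in\mathbb R^n$. Choose a set $S$ of $k$ rows with probability proportional to $\det(G_SG_S^\top)$, and let $\tilde x$ solve $G_S\tilde x=y_S$. Then*

$$\mathrm E\|G\tilde x-y\|^2\le(k+1)\min_x\|Gx-y\|^2 .$$

The third collects standard facts on log-concave measures.

**Theorem 3.3 ([3], [13, Section 5])** *Let $u$ have density proportional to $\exp(-\lambda\|u\|^2/2-F(u))$ on $\mathcal H$, with respect to Lebesgue measure on the affine hull of $\mathcal H$, where $F$ is convex. For a vector $v$, let $X=v\cdot(u-\mathrm Eu)$ and $s^2=\mathrm EX^2$. Then $s^2\le\|v\|^2/\lambda$. If $s>0$, then $X$ has a density bounded by $1/s$, and $\Pr(|X|>ts)\le e^{1-t}$ for all $t\ge0$.*

## 4 Upper Risk Bounds

We begin by comparing empirical and true risks, without a logarithmic factor in $n$. Fix $0<\delta<1$.

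**Lemma 4.1** *Let $f(w,z)\in[0,2]$ be 1-Lipschitz in $w\in\mathcal H$. With probability at least $1-\delta$, for all $w\in\mathcal H$,*

$$n\,\mathrm Ef(w,z)\le 8\sum_i f(w,z_i)+20d+4\ln(1/\delta).$$

**Proof** A binomial variable $Y$ with parameters $n,p$ satisfies $\mathrm Ee^{-Y}\le e^{-np/2}$. Hence $np\le2Y+2t$ with probability at least $1-e^{-t}$.

For each $k\ge0$ take a $2^{-k-2}$-net of $\mathcal H$ with at most $2^{(k+4)d}$ points. For each of its points $w'$, apply the inequality to the event $\{f(w',z)>\frac34 2^{-k}\}$, with

$$t_k=((k+4)d+k+1)\ln2+\ln(1/\delta).$$

The failure probabilities sum to at most $\delta$. Passing from $w$ to its nearest net point, we obtain for all $w$ and $k$

$$n\Pr(f(w,z)>2^{-k})\le2\,\#\{i:f(w,z_i)>2^{-k-1}\}+2t_k .$$

Multiply by $2^{-k}$ and sum over $k$. For $a\in[0,2]$ we have $a\le\sum_k2^{-k}\mathbf 1[a>2^{-k}]$ and $\sum_k2^{-k}\mathbf 1[a>2^{-k-1}]\le4a$. Finally, $2\sum_k2^{-k}t_k\le20d+4\ln(1/\delta)$. $\square$

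From now on let $\kappa=15\sqrt{d/\delta}$.

**Lemma 4.2** *With probability at least $1-\delta/2$, for all $w\in\mathcal H$,*

$$\frac n{16}\,\mathcal E(w)\le L(w)-L(w^*)+\kappa\|\boldsymbol\ell(w)-\xi\|+\kappa^2. \tag{2}$$

**Proof** Take $g(z)$ from Theorem 3.1 at $c=w^*$. Put $x=w-w^*$ and

$$b(w,z)=\ell(w,z)-\ell(w^*,z)-g(z)\cdot x\in[0,4].$$

Let $\widehat b=\sum_ib(w,z_i)$, $D=\|\boldsymbol\ell(w)-\xi\|$ and $A=d/\delta$. Let $\zeta=\sum_i(g(z_i)-\mathrm Eg)$ and $M=I+n\,\mathrm Egg^\top$, so that $\mathrm E\,\zeta^\top M^{-1}\zeta\le d$.

Apply Lemma 4.1 to $b/2$ and to $(g\cdot x)^2/4$, and Markov's inequality to $\zeta^\top M^{-1}\zeta$, each with failure probability $\delta/6$. Since $20d+4\ln(6/\delta)\le30A$, we obtain for all $w$

$$n\,\mathrm Eb\le8\widehat b+60A,\qquad n\,\mathrm E(g\cdot x)^2\le8\sum_i(g(z_i)\cdot x)^2+120A,\qquad \zeta^\top M^{-1}\zeta\le6A .$$

Since $\sum_i(g(z_i)\cdot x)^2\le2D^2+8\widehat b$ and $\|x\|\le2$, we have $x^\top Mx\le16D^2+64\widehat b+124A$. By the Cauchy–Schwarz inequality,

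$$|\zeta\cdot x|\le\sqrt{6A}\,\Big(4D+8\sqrt{\widehat b}+\sqrt{124A}\Big)\le10\sqrt A\,D+\widehat b/2+220A .$$

Therefore

$$L(w)-L(w^*)=n\,\mathrm Eg\cdot x+\zeta\cdot x+\widehat b\ \ge\ n\,\mathrm Eg\cdot x+\frac n{16}\mathrm Eb-10\sqrt A\,D-224A .$$

This gives (2), because $\mathrm Eg\cdot x\ge0$ and $\mathcal E(w)=\mathrm Eg\cdot x+\mathrm Eb$. $\square$

If (2) holds, $w^*\in K$, and $\widehat w$ minimizes $L$ over $K$, then

$$\mathcal E(\widehat w)\le\frac{16}{n}\big(\kappa\,\rho(K)+\kappa^2\big). \tag{3}$$

Initially $\rho(\mathcal H)$ may be of order $\sqrt n$. The learner's task is to find a set $K\ni w^*$ for which $\rho(K)$ is bounded independently of $n$.

**Learning with $d$ questions**

**Definition 4.3** *A nonempty compact convex set $K\subseteq\mathcal H$ is flat if $\max_KL-\min_KL\le\kappa\rho(K)+\kappa^2$.*

**Lemma 4.4** *Given a nonempty compact convex $K\subseteq\mathcal H$, the learner can find, without questions, a flat set $K^\flat\subseteq K$ with the following property. If (2) holds and $w^*\in K$, then $w^*\in K^\flat$.*

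**Proof** Let $c$ minimize $L$ over $K$. Among the points $v\in K$ that satisfy

$$L(v)-L(c)\le\kappa\|\boldsymbol\ell(v)-\boldsymbol\ell(c)\|+\kappa^2,$$

choose one with the largest $L(v)$, and put $K^\flat=\{w\in K:L(w)\le L(v)\}$. This set is flat because it contains $c$ and $v$. By (2) with $w=c$, the point $w^*$ satisfies the displayed condition, so $L(w^*)\le L(v)$. $\square$

On a flat set, the vector of losses is close to an affine function.

**Lemma 4.5** *Let $K$ be flat and $\rho\ge\max(\rho(K),\kappa)$. The learner can find $c\in K$ and a matrix $G$, with rows $g_i$ of norm at most 1, such that $B(w)=\boldsymbol\ell(w)-\boldsymbol\ell(c)-G(w-c)$ satisfies, for all $w,w'\in K$,*

$$0\le B_i(w)\le4,\qquad\|B(w)\|_1\le2\kappa\rho,\qquad\|B(w)-B(w')\|^2\le8\kappa\rho\,\|w-w'\|. \tag{4}$$

**Proof** Let $c$ minimize $L$ over $K$, and take $g_i\in\partial\ell_i(c)$ from Theorem 3.1. Each $B_i$ is nonnegative, 2-Lipschitz and zero at $c$. Moreover $\sum_iB_i(w)\le L(w)-L(c)\le2\kappa\rho$. The last claim follows from $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$. $\square$

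The next lemma is the main step: one question resolves one more direction. Its conclusion concerns the losses themselves, so it remains valid when $K$ shrinks and the linearization changes.

**Lemma 4.6** *Let $K$ be flat, let $U$ be a subspace with $\dim U<d$, and let $r\ge\max(\rho_U(K),\kappa/\delta)$. With at most one question, the learner can find a compact convex $K'\subseteq K$ and a subspace $U'$ of dimension $\dim U+1$ such that:*

1. *if $w^*\in K$, then $w^*\in K'$ with probability at least $1-\delta/(2d)$ over the choice of the question;*
2. *if $K'$ is nonempty, then $\rho_{U'}(K')\le1700\,d\,r$.*

**Proof** Let $\rho=\rho(K)$. If $\rho\le1700dr$, take $K'=K$ and any $U'$ of the right dimension. Otherwise put $\epsilon=68dr/\rho$. Then $\epsilon\le1/2$ and $\rho\ge64\kappa$.

*The new direction.* Take $c,G,B$ from Lemma 4.5, and let $T=K-K$, a symmetric convex set. By (4), $\|B(w)-B(w')\|\le4\sqrt{\kappa\rho}\le\rho/2$ on $K$. Hence

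$$\|Gx\|\le2\rho\quad\text{for all }x\in T. \tag{5}$$

Choose $a,a'\in K$ with $\|\boldsymbol\ell(a)-\boldsymbol\ell(a')\|=\rho$, and put $v=G(a-a')$. Then $\|v\|\ge\rho/2$ and $|v_i|\le2$. Since $\rho>r$, we have $a-a'\notin U$. Let $U'=U+\mathbb R(a-a')$.

*The question.* We look for an example that is sensitive to the new direction and insensitive to the old ones. Let $\pi$ be the distribution $\pi_i=v_i^2/\|v\|^2$, and let $m_i=\max_{u\in T\cap U}|g_i\cdot u|$.

For $u\in T\cap U$, the vector $Gu$ is the sum of a vector of Euclidean norm at most $r$ and a vector of $\ell_1$-norm at most $4\kappa\rho$. Therefore

$$\mathrm E_{i\sim\pi}\frac{|g_i\cdot u|}{|v_i|}=\frac{\sum_i|v_i|\,|g_i\cdot u|}{\|v\|^2}\le\frac r{\|v\|}+\frac{8\kappa\rho}{\|v\|^2}\le\frac{34r}{\rho}.$$

Choose points of $T\cap U$ that form a basis of its span with the largest absolute determinant. By Cramer's rule, every point of $T\cap U$ is a combination of them with coefficients in $[-1,1]$. Summing the last inequality over this basis gives $\mathrm E_{i\sim\pi}[m_i/|v_i|]\le\epsilon/2$. So the set

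$$I=\{i:v_i\ne0,\ m_i\le\epsilon|v_i|\}$$

has $\pi(I)\ge1/2$. The learner draws $i$ from $\pi$ conditioned on $I$, asks for $\xi_i$, and sets

$$K'=\{w\in K:\ 0\le\xi_i-\ell_i(c)-g_i\cdot(w-c)\le\epsilon|v_i|\}.$$

*Claim 1.* At $w=w^*$ the middle expression equals $B_i(w^*)\ge0$. By (4),

$$\mathrm E\,\frac{B_i(w^*)}{|v_i|}\le\frac{2\sum_j|v_j|B_j(w^*)}{\|v\|^2}\le\frac{32\kappa}\rho .$$

By Markov's inequality, $w^*\notin K'$ with probability at most $32\kappa/(68dr)\le\delta/(2d)$.

*Claim 2.* Let $w,w'\in K'$ with $w-w'=t(a-a')+u$ and $u\in U$. Exchanging $w$ and $w'$ if necessary, assume $t\ge0$. Then $u\in(1+t)(T\cap U)$, so

$$t|v_i|\le|g_i\cdot(w-w')|+|g_i\cdot u|\le\epsilon|v_i|+(1+t)\epsilon|v_i| .$$

Hence $t\le4\epsilon$. Now consider

$$\bar w=\frac{w+ta'}{1+t},\qquad\bar w'=\frac{w'+ta}{1+t}.$$

Both points lie in $K$, and $\bar w-\bar w'=u/(1+t)\in U$. Thus $\|\boldsymbol\ell(\bar w)-\boldsymbol\ell(\bar w')\|\le r$. Since $\bar w-w\in tT$, inequalities (4) and (5) give

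$$\|\boldsymbol\ell(\bar w)-\boldsymbol\ell(w)\|\le2t\rho+4\sqrt{\kappa\rho t}\le3t\rho+4\kappa .$$

The same bound holds for $\bar w'$ and $w'$. Altogether,

$$\|\boldsymbol\ell(w)-\boldsymbol\ell(w')\|\le r+24\epsilon\rho+8\kappa\le9r+1632dr\le1700dr. \qquad\square$$

The learner starts with $K_0=\mathcal H$ and $U_0=\{0\}$. For $j=0,\dots,d-1$, she applies Lemma 4.6 to $K_j^\flat$, $U_j$ and $r_j=(1700d)^j\kappa/\delta$, and obtains $K_{j+1}$ and $U_{j+1}$. The hypothesis of the lemma holds by induction, since $\rho_U$ cannot increase when the set shrinks. She returns a minimizer of $L$ over $K_d$. If some set is empty, she stops and returns an arbitrary point.

With probability at least $1-\delta$, inequality (2) holds and $w^*$ survives all $d$ steps. Since $U_d=\mathbb R^d$, we then have $\rho(K_d)\le r_d$. Substituting into (3) proves our main result.

**Theorem 4.7** *The learner above asks at most $d$ questions. For every distribution and every $n$, with probability at least $1-\delta$,*

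$$R(\widehat w)\le R(w^*)+\frac{5\,(1700d)^{d+1}}{\delta^2\,n}.$$

**A polynomial constant**

Further questions reduce the constant, and their number still does not depend on $n$. Suppose that $K\ni w^*$ is flat and $\rho\ge\max(\rho(K),\kappa)$. Take $c,G,B$ from Lemma 4.5, and apply Theorem 3.2 to

$$y=\xi-\boldsymbol\ell(c)=G(w^*-c)+B(w^*).$$

This costs at most $d$ questions. (If $G=0$, take $\tilde x=0$.) Since $\|B(w^*)\|^2\le4\|B(w^*)\|_1\le8\kappa\rho$,

$$\mathrm E\|G(w^*-c-\tilde x)\|^2\le(2(d+1)+2)\cdot8\kappa\rho\le48d\kappa\rho .$$

So, with probability at least $1-\eta$, the point $w^*$ belongs to

$$K'=\big\{w\in K:\|G(w-c-\tilde x)\|\le7\sqrt{d\kappa\rho/\eta}\big\}.$$

By (4), $\rho(K')\le18\sqrt{d\kappa\rho/\eta}$.

Start from $K_d$ and $\rho_0=r_d$, and perform this step $k_0=\lceil\log_2(11d^2)\rceil$ times, each time after applying Lemma 4.4. In round $k$ use $\eta_k=2^{k-k_0-1}\delta$, which gives the bound $\rho_k=18\sqrt{d\kappa\rho_{k-1}/\eta_k}$. The $\eta_k$ sum to less than $\delta$.

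The numbers $\beta_k=\log_2\big(\rho_k\delta/(324d\kappa)\big)$ satisfy $\beta_0\le11d^2$ and $\beta_k=(\beta_{k-1}+k_0+1-k)/2$. Hence

$$\beta_{k_0}\le2^{-k_0}\beta_0+\sum_{j\ge1}j2^{-j}\le3,$$

that is, $\rho_{k_0}\le2592\,d\kappa/\delta$. Minimizing $L$ over the final set and using (3), we obtain the following.

**Theorem 4.8** *There is a learner that asks at most $d(6+2\log_2d)$ questions and, for every distribution and every $n$, satisfies with probability at least $1-2\delta$*

$$R(\widehat w)\le R(w^*)+\frac{10^7d^2}{\delta^2\,n}.$$

**Nearly optimal dependence on the dimension**

Our last learner makes one pass over the training set. Let $\lambda=d\ln(en)$, choose $0<\theta\le1/100$, and put $\gamma=\theta\sqrt\lambda$. Let $\mu_0$ be the probability measure on $\mathcal H$ with density proportional to $e^{-\lambda\|u\|^2/2}$. For $t=1,\dots,n$ the learner does the following.

1. She computes the mean $w_t$ of $\mu_{t-1}$, a subgradient $g_t\in\partial\ell_t(w_t)$, and the standard deviation $s_t$ of $\gamma g_t\cdot u$ under $u\sim\mu_{t-1}$.
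2. She obtains $\xi_t$ with probability $p_t$. Let $Q_t$ be the indicator of this event. When she chooses her questions, $p_t=24s_t^2$. Under random annotation, $p_t=m/n$.
3. She sets $d\mu_t\propto e^{-\gamma f_t}\,d\mu_{t-1}$, where (with $0/0=0$)

$$f_t(u)=g_t\cdot(u-w_t)+\frac{Q_t}{p_t}\,\big|\xi_t-\ell_t(w_t)-g_t\cdot(u-w_t)\big| .$$

She returns $\widehat w=\frac1n\sum_tw_t$. Each $f_t$ is convex, so Theorem 3.3 gives $s_t\le\theta$. In particular $p_t\le1$.

Let $Z_t=\int e^{-\gamma(f_1+\dots+f_t)}d\mu_0$, with $Z_0=1$. The next lemma shows that occasional answers compensate for the growth of $Z_t$ caused by the linear terms.

**Lemma 4.9** *Conditionally on the past and on $z_t$,*

$$\mathrm E\ln\frac{Z_t}{Z_{t-1}}\le6s_t^2-\frac{p_t}2\ln\Big(1+\frac{s_t}{2p_t}\Big).$$

**Proof** Write $s=s_t$ and $p=p_t$, and let $X=\gamma g_t\cdot(w_t-u)$ with $u\sim\mu_{t-1}$. If $s=0$, then $Z_t\le Z_{t-1}$ and the claim holds. Otherwise, for $a=\gamma(\ell_t(w_t)-\xi_t)$,

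$$\frac{Z_t}{Z_{t-1}}=\mathrm E_u\,e^{X-Q_t|X-a|/p}\le\big(\mathrm E_ue^{2X}\big)^{1/2}\big(\mathrm E_ue^{-2Q_t|X-a|/p}\big)^{1/2}.$$

The tail bound of Theorem 3.3 gives $\mathrm E_u|X|^k\le e\,k!\,s^k$. Since $X$ has mean zero, $\mathrm E_ue^{2X}\le1+e\sum_{k\ge2}(2s)^k\le e^{12s^2}$. Since its density is at most $1/s$,

$$\mathrm E_ue^{-2|X-a|/p}\le\frac1s\int_{-s/2}^{s/2}e^{-2|x|/p}dx=\frac{1-e^{-s/p}}{s/p}\le\frac1{1+s/(2p)}.$$

Take logarithms and average over $Q_t$. $\square$

We next bound $Z_n$ from below. At $u=w^*$, the expression inside the absolute value in $f_t$ is nonnegative by convexity. Averaging over $Q_t$ therefore cancels the linear term:

$$\mathrm Ef_t(w^*)\le\mathrm E[\xi_t-\ell_t(w_t)]=-\mathrm E\,\mathcal E(w_t).$$

The equality holds because $w_t$ is independent of $z_t$.

The function $\sum_tf_t$ has Lipschitz constant at most $\sum_t(1+Q_t/p_t)$, whose mean is at most $2n$. The set $w^*+(\mathcal H-w^*)/n$ lies within distance $2/n$ of $w^*$ and has $\mu_0$-measure at least $n^{-d}e^{-\lambda/2}$. Restricting the integral $Z_n$ to this set yields

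$$\gamma\sum_t\mathrm E\,\mathcal E(w_t)-\mathrm E\ln Z_n\le d\ln n+\lambda/2+4\gamma\le2\lambda. \tag{6}$$

For chosen questions, let $\Lambda=\ln(1+1/(48\theta))\ge1$. The bound of Lemma 4.9 is at most $p_t/4-p_t\Lambda/2\le-p_t\Lambda/4$. By (6) and the convexity of $R$,

$$\gamma n\,\mathrm E\,\mathcal E(\widehat w)+\frac\Lambda4\,\mathrm E\sum_tQ_t\le2\lambda .$$

Both terms on the left are nonnegative, so each is at most $2\lambda$. We take $\theta=(en)^{-\alpha}/100$ with $\alpha\ge0$, for which $\Lambda\ge\max(1,\alpha\ln(en))$.

For random annotation, take $\theta=\sqrt{m/n}/100$. Then $6s_t^2\le\frac14\min(p_t,s_t/2)$. Since $\ln(1+x)\ge\frac12\min(1,x)$, Lemma 4.9 gives $\mathrm E\ln Z_n\le0$, and (6) again gives $\gamma n\,\mathrm E\,\mathcal E(\widehat w)\le2\lambda$. We have proved the following theorem.

**Theorem 4.10** *For every distribution and every $n$:*

*(a) For each $\alpha\ge0$, the learner above asks at most $8d\min(\ln(en),1/\alpha)$ questions in expectation, where $1/0=\infty$, and*

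$$\mathrm E\,R(\widehat w)\le R(w^*)+200\,(en)^\alpha\,\frac{\sqrt{d\ln(en)}}n .$$

*(b) Under random annotation with budget $m$,*

$$\mathrm E\,R(\widehat w)\le R(w^*)+200\sqrt{\frac{d\ln(en)}{mn}} .$$

## 5 When the fast rate is provably out of reach

One family of linear classification problems gives all our lower bounds for convex losses. Let $\mathcal H=[-1/\sqrt d,1/\sqrt d]^d$, and let $\ell$ be the hinge loss $[1-y\,w\cdot x]_+$.

**Theorem 5.1** *Let $n\ge d$. In each case below, for every learner there is a distribution on which the bound holds.*

*(a) If the learner asks at most $q<d$ questions in expectation, then $\mathrm E\,\mathcal E(\widehat w)\ge(1-q/d)^2/(32\sqrt n)$.*

*(b) If she never asks more than $q$ questions, for an integer $q<d$, then $\mathcal E(\widehat w)\ge(1-q/d)^2/(96\sqrt n)$ with probability at least $2/7$.*

*(c) Under random annotation with budget $d\le m\le n$, we have $\mathrm E\,\mathcal E(\widehat w)\ge\frac1{200}\sqrt{d/(mn)}$.*

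**Proof** We use an Assouad-type argument with parameters $\tau\in(0,1]$ and $\epsilon\in(0,1/2]$. Draw $\sigma$ uniformly from $\{\pm1\}^d$. For each $j$, with probability $\tau/d$ the point $x$ is the $j$-th unit vector $e_j$, and $y\in\{\pm1\}$ has mean $\epsilon\sigma_j$. With the remaining probability, $(x,y)=(0,1)$. Then $R(w)=1-\tau\epsilon\,\sigma\cdot w/d$ on $\mathcal H$. Hence $w^*=\sigma/\sqrt d$ and

$$\mathcal E(w)\ge\tau\epsilon\,d^{-3/2}\,\#\{j:\sigma_jw_j\le0\}. \tag{7}$$

Given the training set, the $\sigma_j$ are independent. Their means are $b_j=\tanh(S_j\operatorname{artanh}\epsilon)$, where $S_j$ is the sum of the labels observed at $e_j$. Put $N=n\tau/d$. We have $|b_j|\le2\epsilon|S_j|$ and $\mathrm ES_j^2\le N+N^2\epsilon^2$. So $\mathrm E|b_j|\le3\epsilon\sqrt N$ whenever $N\epsilon^2\le1$.

An answer at $e_j$ reveals exactly $\sigma_j$, and an answer at $0$ reveals nothing. Given the training set, the learner's random choices and all her answers, each unrevealed $\sigma_j$ therefore still has mean $b_j$.

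Let $J$ be a set of unrevealed coordinates determined by this information, with $\mathrm E|J|\ge\nu d$ for some $\nu\in(0,1]$. Let $W=\#\{j\in J:\sigma_j\widehat w_j\le0\}$. If $N\ge1/2$, we may take $\epsilon=\nu/(12\sqrt N)$, and then

$$\mathrm EW\ge\tfrac12\mathrm E|J|-\tfrac12\sum_j\mathrm E|b_j|\ge\tfrac38\nu d .$$

By (7), $\mathrm E\,\mathcal E(\widehat w)\ge\frac{\nu^2}{32}\sqrt{\tau/n}$.

For (a), take $\tau=1$ and $\nu=1-q/d$, and let $J$ contain all unrevealed coordinates.

For (b), use the same parameters and let $J$ consist of the first $d-q$ unrevealed coordinates. Then $W\le\nu d$, so $W\ge\nu d/8$ with probability at least $2/7$, and (7) applies.

For (c), take $\tau=d/(2m)$, so that $N\ge1/2$. At most $m\tau=d/2$ coordinates are revealed in expectation, so $\nu=1/2$ is admissible.

Each bound holds on average over $\sigma$, and hence for some $\sigma$. $\square$

Part (b) with $q=d-1$, together with Theorem 4.7, gives the exact threshold. At any fixed confidence level $1-\delta\ge3/4$, the rate $1/n$ is attainable with $d$ questions and is not attainable with fewer. Part (c) shows that Theorem 4.10(b) is tight up to a factor $O(\sqrt{\ln(en)})$. With $m=n$, it shows the same for the risk bound of Theorem 4.10(a) at $\alpha=0$, even against learners who receive every answer.

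Without convexity the situation is different, already in VC-dimension one. Consider the $0/1$ loss and the class $\{h_j:j\ge1\}$ on the positive integers, where $h_j(x)=1$ if $x=j$ and $h_j(x)=-1$ otherwise.

**Theorem 5.2** *For every learner that asks at most $q<n$ questions and returns an arbitrary classifier, there is a distribution on which the excess risk is at least $1/(16\sqrt{(q+1)n})$ with probability at least $1/2$.*

**Proof** Let $N=4(q+1)$, $\epsilon=\frac18\sqrt{N/n}\le\frac14$ and $h_0\equiv-1$. For $0\le j\le N$, let $\mathcal D_j$ make $x$ uniform on $\{1,\dots,N\}$, with $\mathrm E[y\mid x]=\epsilon h_j(x)$. The Kullback–Leibler divergence between $\mathcal D_0^n$ and $\mathcal D_j^n$ is at most $4n\epsilon^2/N=1/16$. By Pinsker's inequality, their total variation distance is below $1/4$.

Run the learner with answers computed from $h_0$. Let $A_j$ be the event that she asks about an example with $x=j$, or returns a classifier equal to $h_j$ on $\{1,\dots,N\}$. At most $q+1$ of the events $A_1,\dots,A_N$ occur. So some $A_j$ has probability at most $1/4$ under $\mathcal D_0^n$, and hence at most $1/2$ under $\mathcal D_j^n$.

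Outside $A_j$, the run coincides with the run on the true answers, which are computed from $h_j$. The output then differs from the Bayes classifier $h_j$ at some point of the support, and its excess risk is at least $\epsilon/N$. $\square$

## 6 Conclusions

For convex Lipschitz losses, the fast rate of OracleERM needs only $d$ of the $n$ numbers in (1), provided that the learner picks them after seeing the labeled data. No smaller number suffices. A logarithmic factor more gives nearly the best risk obtainable from all $n$ numbers. Under random annotation, or with the $0/1$ loss, the rate $1/n$ can require a constant fraction of them.

Three problems remain open. We do not know whether $O(d)$ questions give the risk $O(\sqrt d/n)$; Theorems 4.7, 4.8 and 4.10 each lose something in one of the two quantities. The learner of Theorem 4.7 solves nonconvex subproblems, and we make no claim about its running time. Finally, our answers come from the oracle, or equivalently from a known correcting function that reproduces the optimal losses. It would be useful to know how many examples must be annotated when that function also has to be learned.

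## References

[1] D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications*, 12:218–231, 1973.

[2] A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *ICML*, 2009.

[3] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

[4] Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

[5] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*, 2024.

[6] X. Chen and E. Price. Active regression via linear-sample sparsification. In *COLT*, 2019.

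[7] M. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

[8] S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.

[9] M. Dereziński and M. Warmuth. Unbiased estimates for linear regression via volume sampling. In *NIPS*, 2017.

[10] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*, 2021.

[11] R. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko, and F. Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.

[12] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

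[14] R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *COLT*, 2022.

[15] D. Pechyony and V. Vapnik. On the theory of learning with privileged information. In *NIPS*, 2010.

[16] S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

[17] M. Sharoni and S. Sabato. On the capacity limits of Privileged ERM. In *AISTATS*, 2023.

[18] V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks*, 22(5–6):544–557, 2009.
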